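# Sequential connectivity jamming games and the percolation threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network that tolerates random failures can be destroyed by a few well-aimed ones. This paper shows that adaptive scanning ties the two threats together. We extend the jamming game of Liu, Garnaev and Trappe so that the jammer attacks one node or link per time slot and collects an arbitrary monotone reward, while an authority who sees the damage scans $s$ targets per slot. An intercepted jammer stays in the game with probability $\gamma<1$.

For $\gamma=0$ we solve the game on every finite network: the probability of attaining a given goal is determined by a Mellin transform of the reliability polynomial. For fixed $s$ and $\gamma$, and any goal with a sharp percolation threshold $x^*$, this probability tends to $(x^*)^{s(1-\gamma)}$, and attacking uniformly at random is asymptotically optimal. One explicit scanning strategy is asymptotically optimal for any fixed finite list of such goals, however the jammer values them or switches between them. Without a threshold assumption, the value for rewards in $[0,1]$ can be estimated within $\varepsilon$ from a number of random-failure experiments that depends only on $\varepsilon$ and $\gamma$.

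## 1. INTRODUCTION

Wireless nodes and links fail by accident and by design. Accidental failures are described by reliability and percolation theory. Deliberate ones appear to need a different theory, because an adversary aims at hubs and small cuts. In [2], it was observed that scale-free networks withstand extensive random damage and yet collapse under a small targeted attack.

In [1], Liu, Garnaev and Trappe pointed out that statistical studies of resilience leave out the interaction between attacker and defender. They solved a stochastic game in which an authority scans nodes while a jammer tries to reduce the Fiedler value or the throughput. They also raised the problem that the authority does not know which of these incomparable metrics is under attack. They left open the case of a jammer who switches between attack categories and an authority who learns during play. Their game ends when one node is jammed, whereas serious damage to a large network usually takes many.

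Here the attack continues, one target per slot, and the authority observes what has been disabled. The game then has $2^n$ states. This paper makes four contributions.

(1) For every monotone reward, the reciprocal of the value lies between two norms in an optimal stopping problem for independent random failures (Theorem 1). The bounds coincide when interception always ends the attack, which gives an exact solution on every finite network.

(2) For fixed $s$ and $\gamma<1$, a goal with sharp percolation threshold $x^*$ is attained with limiting probability $(x^*)^{s(1-\gamma)}$ (Theorem 2). Thus, against one optimal scanner, knowledge of the topology is asymptotically worthless to the jammer.

(3) For a fixed finite list of goals with sharp thresholds, one explicit scanning strategy is asymptotically optimal for every monotone valuation of those goals (Theorem 3). The authority needs neither a prior over motives nor a way to compare their metrics.

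(4) The exact value is #P-hard to compute. For rewards in $[0,1]$, an additive approximation needs a number of reward evaluations that is independent of the network's size (Theorem 4).

Section 2 reviews related works, and Section 3 defines the model. Section 4 relates the game to random failures. Section 5 treats unknown motives, and Section 6 treats computation. Section 7 concludes.

## 2. RELATED WORKS

Several games describe attacks on a network's topology. In [3], a defender selects a spanning tree and an attacker removes a link. In [4], detectors are placed against simultaneous attacks. In [5], algebraic connectivity is maximized in the presence of an adversary.

Multistage attacks are harder to analyze. In [6], a security game whose states are the $2^n$ sets of compromised nodes was formulated, and a three-node example was solved by value iteration. In [7], an optimal index policy was found for an adaptive attacker on series-parallel attack graphs, against a defense allocated in advance. In [8], recursive inspection games without a network structure were solved explicitly.

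Apart from [1], the closest model is the booby trap game of [9], in which traps are placed once and a searcher opens a set of boxes. Its one-box case is our one-slot game with $\gamma=0$. The equalizing argument in Lemma 1 below is that of [1, Theorem 1] and [9, Theorem 3]. What is new is the analysis of the resulting recursion over all subsets.

The closest result in spirit is in [10], where random-turn selection games such as Hex were shown to have the same value as random play. There the randomness comes from coin tosses that decide who moves. In our game with $\gamma=0$ there are no chance moves, and percolation arises from the players' need to be unpredictable. We know of no earlier result that identifies the value of an inspection game with a percolation threshold.

We also borrow three techniques. The potential in Section 5 is a hindsight bound of the kind used in stochastic control [11]. Proposition 2 uses the connection between edge sampling and effective resistance from [12]. The estimator in Section 6 is a form of sparse sampling [13]. Applied directly, sparse sampling has a cost that grows with the horizon and the number of actions, both of order $n$ here. Theorem 4 removes that dependence.

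## 3. FORMULATION OF THE PROBLEM

Let $N$ be a set of $n$ *targets*, which are the nodes or the links of a graph $\Gamma$. The state is the set $S\subseteq N$ of disabled targets. It starts empty and is known to both rivals. We write $S+j$ for $S\cup\{j\}$.

Fix an integer $s\ge1$, a number $\gamma\in[0,1)$, and a nondecreasing reward $f:2^N\to[0,\infty)$ with $f(N)>0$. In each slot the jammer either stops and receives $f(S)$, or attacks one target $j\notin S$. Simultaneously, the authority scans at most $s$ targets.

- If $j$ is not scanned, the state becomes $S+j$.
- If $j$ is scanned, the attack is *intercepted* and the jammer hides. With probability $\gamma$ the game continues from $S$. Otherwise he is *expelled* and receives $0$.

The game is zero-sum, and strategies may depend on the whole history. Play ends almost surely, because at most $n$ attacks succeed and each interception ends the game with probability $1-\gamma$. Let $V(S)$ be the value from state $S$, and let $V=V(\emptyset)$. Put

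$$a=s(1-\gamma),\qquad \theta=\frac{1+\gamma}{1-\gamma}.$$

### 3.1. Rewards of connectivity and throughput attacks

In [1], the jammer pays a hiding cost $C_h$ per interception. Unless expelled, he also pays the remaining Fiedler value or throughput $\bar\lambda(S)$. The expected number of interceptions is $\mathbb P(\text{expelled})/(1-\gamma)$. With $C=C_h/(1-\gamma)$, his expected cost is therefore

$$C-\mathbb E\big[(C-\bar\lambda(S))\,\mathbf 1\{\text{not expelled}\}\big].$$

Suppose that $C\ge\bar\lambda(\emptyset)$ and that he may release targets when he stops. Then minimizing this cost is our game with $f(S)=C-\min_{S'\subseteq S}\bar\lambda(S')$. The game in [1] has $s=1$ and ends with the first jammed node.

A *goal* is a family $F$ of subsets of $N$ that is closed under taking supersets, with $\emptyset\notin F$ and $N\in F$. Examples are separating two terminals, destroying the giant component and halving the throughput. For $f=\mathbf 1_F$, the value $V$ is the probability that the goal is attained under optimal play.

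### 3.2. Random failures

Consider the same network without players. Let the targets fail at independent exponential times of mean one, and let $R_t$ be the set that has failed by time $t$. This Markov chain has generator

$$\mathcal Ag(S)=\sum_{j\notin S}\big(g(S+j)-g(S)\big),$$

so $e^{bt}g(S\cup R_t)$ has drift $e^{bt}(bg+\mathcal Ag)(S\cup R_t)$.

For a goal $F$, let $T(S)=\inf\{t\ge0:S\cup R_t\in F\}$ and $T=T(\emptyset)$. The *reliability polynomial* $\mathrm{Rel}(x)=\mathbb P(T>-\ln x)$ is the probability that the goal is not attained when each target survives independently with probability $x$.

A sequence of goals with $n\to\infty$ has *sharp threshold* $x^*\in[0,1]$ if $\mathrm{Rel}(x)\to0$ for $0<x<x^*$ and $\mathrm{Rel}(x)\to1$ for $x^*<x<1$. In all limits, $s$ and $\gamma$ are fixed.

## 4. A STOCHASTIC GAME OF SEQUENTIAL JAMMING

For $y,z\ge0$ and $r\in[0,1]$, define

$$\psi(y,z)=\begin{cases}\dfrac{z-y}{z-\gamma y},&z>y,\\[1ex]0,&z\le y,\end{cases}\qquad\quad \varphi(r)=\frac{1-r}{1-\gamma r}.$$

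Thus $\psi(y,z)$ is the least $p\in[0,1]$ with $(1-p)z+p\gamma y\le y$. It is continuous and nonincreasing in $y$, and nondecreasing in $z$. Also, $\psi(y,z)=\varphi(y/z)$ for $0<y\le z$.

**Lemma 1.**

*(a) Let $g\ge f$ satisfy $\sum_{j\notin S}\psi(g(S),g(S+j))\le s$ for all $S$. By scanning each $j\notin S$ with probability $\psi(g(S),g(S+j))$, the authority holds the jammer's expected reward from $S$ to at most $g(S)$.*

*(b) The value exists and is nondecreasing in $S$. It is the least $y\ge f(S)$ such that*

$$\sum_{j\notin S}\psi\big(y,V(S+j)\big)\le s.\tag{1}$$

*If $V(S)>f(S)$, then (1) is an equality at $y=V(S)$. An optimal jammer stops when $V(S)=f(S)$, and otherwise attacks $j$ with probability proportional to $1/(V(S+j)-\gamma V(S))$.*

*Proof.* (a) The polytope $\{p\in[0,1]^N:\sum p_j\le s\}$ has integer vertices, so the stated probabilities can be realized. Give $g$ the value $0$ after expulsion. By the definition of $\psi$, the value of $g$ along the play is a bounded supermartingale. At the end it is at least the reward.

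(b) Define $u(S)$ by the stated recursion, starting from $u(N)=f(N)$. We show by backward induction that $u(S)\le u(S+i)$ for $i\notin S$. The number $y=u(S+i)$ is at least $f(S)$, and

$$\sum_{j\notin S}\psi(y,u(S+j))=\sum_{j\notin S+i}\psi(y,u(S+j))\le\sum_{j\notin S+i}\psi(y,u(S+i+j))\le s.$$

Hence $u(S)\le y$.

If $u(S)>f(S)$, continuity gives equality in (1). Let the jammer attack with probabilities $q_j=c/(u(S+j)-\gamma u(S))$, where $c$ normalizes the sum. Without scanning, the expected next value of $u$ is

$$u(S)+\sum_jq_j\big(u(S+j)-u(S)\big)=u(S)+cs.$$

Each scanned target lowers it by at most $c$. So $u$ is a bounded submartingale along the play, and it equals the reward at the end. Together with (a), this gives $V=u$. □

Recursion (1) is nonlinear and has exponentially many states. The next theorem replaces it by a question about random failures. Set

$$Z_t=\frac{e^{at}}{f(S\cup R_t)},\qquad\text{with }1/0=\infty.$$

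**Theorem 1.** *For every nondecreasing reward and every state $S$,*

$$\inf_\tau\ \mathbb E Z_\tau\ \le\ \frac1{V(S)}\ \le\ \inf_\tau\ \big(\mathbb E Z_\tau^{\theta}\big)^{1/\theta},\tag{2}$$

*where $\tau$ ranges over the almost surely finite stopping times of $(R_t)$. In particular, for $\gamma=0$,*

$$\frac1{V(S)}=\inf_\tau\ \mathbb E\,\frac{e^{s\tau}}{f(S\cup R_\tau)}.\tag{3}$$

*Proof.* We first show that

$$\frac{1-r^\theta}{1+\gamma}\le\varphi(r)\le\frac{1-r}{1-\gamma},\qquad 0\le r\le1.\tag{4}$$

The right inequality is immediate, and both are equalities for $\gamma=0$. For the left one, both sides vanish at $r=1$, so it suffices to compare derivatives. This amounts to $r^{\theta-1}(1-\gamma r)^2\le(1-\gamma)^2$. Since $\theta-1=2\gamma/(1-\gamma)$, that follows from the weighted arithmetic-geometric mean inequality:

$$r^\gamma\Big(\frac{1-\gamma r}{1-\gamma}\Big)^{1-\gamma}\le\gamma r+(1-\gamma r)=1.$$

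Suppose that $V(S)>0$. For $S'\supseteq S$ and $j\notin S'$, put $r_j=V(S')/V(S'+j)$. By monotonicity, $r_j\in(0,1]$.

If $V(S')>f(S')$, then $\sum_j\varphi(r_j)=s$, and (4) gives $\sum_j(1-r_j)\ge a$. For $w=1/V$, this says that $aw+\mathcal Aw\le0$ at $S'$. Let $\sigma$ be the first time at which $V=f$ at $S\cup R_t$. It is finite because $V(N)=f(N)$. The process $e^{at}w(S\cup R_t)$, stopped at $\sigma$, is a nonnegative supermartingale. Fatou's lemma gives $\mathbb EZ_\sigma\le w(S)$, which proves the left inequality in (2).

At every $S'\supseteq S$ we have $\sum_j\varphi(r_j)\le s$, so (4) gives

$$\sum_j(1-r_j^\theta)\le s(1+\gamma)=a\theta.$$

Hence $e^{a\theta t}w(S\cup R_t)^\theta$ is a submartingale. If $\mathbb EZ_\tau^\theta<\infty$, then $\mathbb Ee^{a\theta\tau}<\infty$, because $f$ is bounded. Optional stopping and dominated convergence now give

$$w(S)^\theta\le\mathbb E\big[e^{a\theta\tau}w(S\cup R_\tau)^\theta\big]\le\mathbb EZ_\tau^\theta.$$

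Finally, suppose that $V(S)=0$. The left inequality is trivial. Choose a maximal $S'\supseteq S$ with $V(S')=0$. Then $f(S')=0$, and by (1) at most $s$ targets lie outside $S'$. For $Z_\tau$ to be finite, $\tau$ must be at least the first failure time among them. That time is exponential with rate at most $s\le a\theta$. Hence $\mathbb EZ_\tau^\theta=\infty$ for all $\tau$. □

**Corollary 1.** *For a goal $F$ and $b>0$, let*

$$I(b)=\mathbb Ee^{bT}=1+b\int_0^1\frac{\mathrm{Rel}(x)}{x^{b+1}}\,dx.$$

*Then $I(a\theta)^{-1/\theta}\le V\le1/I(a)$. For $\gamma=0$,*

$$V=\Big(1+s\int_0^1\frac{\mathrm{Rel}(x)}{x^{s+1}}\,dx\Big)^{-1}.\tag{5}$$

*If $\gamma=0$ and $V>0$, put $w(S)=\mathbb Ee^{sT(S)}$. Optimal scanning and attack probabilities at $S\notin F$ are*

$$p_j=1-\frac{w(S+j)}{w(S)},\qquad q_j=\frac{w(S+j)}{\sum_{i\notin S}w(S+i)}.\tag{6}$$

*Proof.* For $f=\mathbf 1_F$, both infima in (2) are attained at $\tau=T(S)$. Substitute $x=e^{-t}$ in $\mathbb Ee^{bT}=1+b\int_0^\infty e^{bt}\mathbb P(T>t)\,dt$, and apply Lemma 1. □

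When $T$ is concentrated, the two bounds meet for every $\gamma$. Call an attack *blind* if in every slot it chooses uniformly among the working targets.

**Theorem 2.**

*(a) For every goal and every $x\in(0,1)$,*

$$\big(x^{a\theta}-\mathrm{Rel}(x)\big)_+^{1/\theta}\ \le\ V\ \le\ \frac{x^a}{\mathrm{Rel}(x)}.$$

*(b) If a sequence of goals has sharp threshold $x^*$, then*

$$V\longrightarrow (x^*)^{\,s(1-\gamma)}.\tag{7}$$

*(c) Fix $x\in(0,1)$, and let a blind jammer stop when $\lceil xn\rceil$ targets remain. Uniformly over the authority's strategies, he avoids expulsion with probability at least $x^a-o(1)$. For a goal with sharp threshold $x^*>x$, the probability that he stops without attaining it is $o(1)$. Consequently, attacking blindly until the goal is attained is asymptotically optimal in (b).*

*Proof.* (a) Let $t=-\ln x$. Then $I(a)\ge e^{at}\mathbb P(T>t)$, which gives the upper bound. By the Markov property and $T(S)\le T(\emptyset)$, we have $\mathbb P(T>kt)\le\mathrm{Rel}(x)^k$. So, if $\mathrm{Rel}(x)<x^b$,

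$$I(b)\le\sum_{k\ge1}x^{-bk}\,\mathrm{Rel}(x)^{k-1}=\frac1{x^b-\mathrm{Rel}(x)}.$$

Take $b=a\theta$ in Corollary 1.

(b) Let $n\to\infty$ in (a), and then let $x$ approach $x^*$ from each side. If $x^*$ is $0$ or $1$, the missing bound is trivial.

(c) With $m>s$ working targets, each blind attack is intercepted with conditional probability at most $s/m$. Sum over the number of interceptions. The probability of expulsion before the next success is at most

$$\sum_{k\ge0}\Big(\frac{\gamma s}m\Big)^k\frac am=\frac a{m-\gamma s}.$$

In the same way, a specified target is the next one disabled with probability at most $1/(m-\gamma s)$.

Let products run over $\lceil xn\rceil<m\le n$. The jammer avoids expulsion with probability at least $\prod(1-a/(m-\gamma s))$, which tends to $x^a$.

Let $u_n$ be the probability that a uniformly random set of $n-\lceil xn\rceil$ targets is not in $F$. Summing over the orders in which targets can be disabled, he stops outside $F$ with probability at most $u_n\prod m/(m-\gamma s)$. This product tends to $x^{-\gamma s}$. For $x<x'<x^*$, monotonicity gives

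$$\mathrm{Rel}(x')\ge u_n\,\mathbb P\big(\mathrm{Bin}(n,x')\ge\lceil xn\rceil\big),$$

so $u_n\to0$. □

Known percolation results now give the values of specific games.

**Lattices.** Take an $\ell\times\ell$ rhombus of the triangular lattice, with nodes as targets. The goal is to cut all paths between two opposite sides. Its sharp threshold is $1/2$ [14], so $V\to2^{-a}$.

Adaptation is essential here. Suppose that the scans are drawn independently of the jammer's moves. He can pick one of the $\ell$ parallel separating lines at random and attack its nodes in random order. Each planned attack is then uniform on the $\ell^2$ nodes, so he succeeds with probability at least $1-s/\ell$.

**Random and scale-free networks.** Take the configuration model whose degrees converge, in distribution and in mean, to a variable $D$ of finite positive mean with $\mathbb ED(D-1)>\mathbb ED$. If nodes survive with probability $x<1$, a component of linear size remains with high probability when $x\,\mathbb ED(D-1)>\mathbb ED$. Otherwise all components have size $o(n)$ [15]. Let the goal be to leave no component larger than $\delta_nn$, where $\delta_n\to0$ slowly enough. Then, in probability,

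$$V\to\Big(\frac{\mathbb ED}{\mathbb ED(D-1)}\Big)^{a}.$$

If $\mathbb ED^2=\infty$, the limit is zero. One scanner therefore protects the giant component of such a scale-free network, despite the fragility observed in [2].

**Symmetric networks.** Suppose that $F$ is invariant under a transitive permutation group of $N$. By [16], $\mathrm{Rel}$ rises from $\varepsilon$ to $1-\varepsilon$ on an interval of length $O(\ln(1/\varepsilon)/\ln n)$. Applying (7) along subsequences gives $V-x_{1/2}^{\,a}\to0$, where $\mathrm{Rel}(x_{1/2})=1/2$.

## 5. SELECTION OF SCANNING STRATEGY UNDER UNKNOWN MOTIVES

As in [1], suppose that the authority knows only a list of possible goals $F_1,\dots,F_K$. Let $T_k$ and $\mathrm{Rel}_k$ refer to $F_k$. The jammer's reward is

$$f_U(S)=U(\{k:S\in F_k\}),$$

where $U\ge0$ is nondecreasing and unknown to the authority. This covers a jammer with one secret goal. It also covers one who accumulates goals, or who switches between them as the attack develops.

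Choose levels $x_1,\dots,x_K\in(0,1]$ and define

$$W(S)=\mathbb E\min\Big\{1,\ \min_k\big(x_ke^{T_k(S)}\big)^a\Big\},\qquad p_j(S)=\frac{W(S)-W(S+j)}{W(S)-\gamma W(S+j)}.\tag{8}$$

The function $W$ is the mean of a bounded random variable that can be sampled by simulating random failures from the current state. It does not involve $U$.

**Theorem 3.**

*(a) On every network, (8) is a feasible scanning strategy. If $\eta=\sum_k(1-\mathrm{Rel}_k(x_k))<1$, then for every $U$ it holds the jammer's expected reward to at most*

$$\frac1{1-\eta}\ \max_{0\le x\le1}\ x^a\,U(\{k:x_k\ge x\}).\tag{9}$$

*In particular, no jammer attains $F_k$ with probability greater than $x_k^a/(1-\eta)$.*

*(b) Let $K$ be fixed, and let the goals have sharp thresholds $x_1^*,\dots,x_K^*$. For every fixed $U$, the value of the game in which $U$ is known tends to*

$$\max_{0\le x\le1}\ x^a\,U(\{k:x_k^*\ge x\}).\tag{10}$$

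*There are levels, independent of $U$, for which strategy (8) guarantees this limit.*

*Proof.* (a) The function $W$ is positive and nonincreasing. Each $T_k(S)$ is at most $t$ plus the time that remains, after $t$, until $F_k$ is attained. The Markov property therefore gives $W(S)\le e^{at}\,\mathbb EW(S\cup R_t)$, with equality at $t=0$. Differentiating there yields

$$\sum_{j\notin S}\big(W(S)-W(S+j)\big)\le aW(S).$$

Since $p_j(S)=\varphi(W(S+j)/W(S))$, inequality (4) gives $\sum_jp_j(S)\le a/(1-\gamma)=s$.

Let $x(S)=\min\{x_k:S\in F_k\}$, with $x(S)=1$ if no goal is attained. Then $W(S)\le x(S)^a$. Let $B$ be the maximum in (9). Every goal attained at $S$ has $x_k\ge x(S)$, so

$$f_U(S)\le B\,x(S)^{-a}\le B/W(S).$$

We may assume that $B>0$. Lemma 1(a) with $g=B/W$ prescribes exactly the strategy (8), and bounds the reward by $B/W(\emptyset)$. Finally,

$$W(\emptyset)\ge\mathbb P(T_k>-\ln x_k\text{ for all }k)\ge1-\eta.$$

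(b) Take $x_k=\min\{1,x_k^*+\varepsilon_n\}$, where $\varepsilon_n\to0$ so slowly that $\eta\to0$. Since $x_k\ge x$ implies $x_k^*\ge(x-\varepsilon_n)_+$, the bound (9) is at most (10) plus $o(1)$.

Conversely, fix $0<x'<x\le1$. By Theorem 2(c), a blind jammer who stops with $\lceil x'n\rceil$ targets left attains all goals with $x_k^*\ge x$ with probability at least $(x')^a-o(1)$. Let $x'\uparrow x$. □

Under the assumptions of (b), keeping his motive secret is asymptotically worth nothing to the jammer, for any prior over finitely many valuations.

For $\gamma=0$, the tradeoff between goals can be found exactly on every finite network. Call $z\in(0,1]^K$ *enforceable* if one scanning strategy ensures, for all $k$, that no jammer attains $F_k$ with probability greater than $z_k$.

**Proposition 1.** *Let $\gamma=0$. With $\min\emptyset=\infty$, the vector $z$ is enforceable if and only if*

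$$\inf_\tau\ \mathbb E\big[e^{s\tau}\min\{z_k:R_\tau\in F_k\}\big]\ge1.$$

*Proof.* Let $f(S)=\max_k\mathbf 1\{S\in F_k\}/z_k$. By (3), the condition says that $V\le1$. If it holds, the authority's optimal strategy for $f$ enforces $z$.

Conversely, let a strategy enforce $z$. Since the first interception ends the game, the jammer's optimal strategy in Lemma 1 is a lottery over fixed lists of targets. A list whose set lies in $F_k$ is completed with probability at most $z_k$. Every list therefore earns at most $1$ in expectation, and $V\le1$. □

We now return to the two metrics of [1], beginning with link jamming. Let $\Gamma$ be a connected weighted graph with $\nu\ge2$ nodes and Laplacian $L$. Let $L_S$ be the Laplacian after the links in $S$ are removed. Let $\kappa$ be the largest product of a link's weight and its effective resistance. For an unweighted graph, $\kappa\le2/\lambda(\Gamma)$, where $\lambda$ is the Fiedler value.

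A *spectral metric* is a function $\Phi$ of the Laplacian that is monotone in the semidefinite order, is positively homogeneous of degree one, and has $\Phi(L)>0$. The Fiedler value and the capacity of any cut are examples. So is total throughput, when the weights are fixed link throughputs.

**Proposition 2.** *Let the targets be links, and suppose that $\kappa\ln\nu\to0$. For every spectral metric and fixed $\rho\in(0,1)$, the goal $\Phi(L_S)\le\rho\,\Phi(L)$ has $V\to\rho^a$. Moreover, one scanning strategy guarantees $\rho^a+o(1)$ uniformly over all $\Phi$ and $\rho$.*

*Proof.* We use the matrix Chernoff inequality [17]. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $\kappa$ and that their sum has mean $xI$. For $0<\delta<1$, the sum has all its eigenvalues in $[(1-\delta)x,(1+\delta)x]$, except with probability at most $2d\,e^{-\delta^2x/(3\kappa)}$.

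Let links survive with probability $x$, and let $R$ be the failed set. Apply the inequality to the Laplacians of the surviving links, conjugated by $L^{-1/2}$ on the range of $L$. For fixed $x$ and $\delta$, with probability tending to one,

$$(1-\delta)xL\preceq L_R\preceq(1+\delta)xL.$$

So the goal has sharp threshold $\rho$. Also $n\ge(\nu-1)/\kappa\to\infty$, and Theorem 2 applies.

For $1\le k<K$, the goal $F_k=\{S:L_S\not\succeq(k/K)L\}$ likewise has sharp threshold $k/K$. Use Theorem 3(a) with $x_k=(k+1)/K$, so that $\eta\to0$. If $\rho<k/K$, then $\Phi(L_S)\le\rho\Phi(L)$ implies $S\in F_k$. Taking the least such $k$ bounds the success probability by $(\rho+2/K)^a/(1-\eta)$. If there is no such $k$, this bound is trivial. Let $K\to\infty$ slowly. □

Under node jamming, the two metrics have different thresholds.

**Proposition 3.** *Let the targets be nodes, and fix $\rho\in(0,1)$.*

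*(a) Let $\Gamma$ be unweighted with maximum degree $\Delta$, where $\Delta/\ln n\to\infty$ and $\lambda(\Gamma)/\Delta\to1$. Put $\lambda=0$ for graphs with fewer than two nodes. The goal $\min_{S'\subseteq S}\lambda(\Gamma\setminus S')\le\rho\lambda(\Gamma)$ has sharp threshold $\rho$, so $V\to\rho^a$.*

*(b) Let each link have a fixed throughput, and let the largest share of the total that is incident to one node tend to zero. The goal of reducing total throughput to at most a fraction $\rho$ has sharp threshold $\sqrt\rho$, so $V\to\rho^{a/2}$.*

*Proof.* Let nodes survive with probability $x\in(0,1)$, and let $R$ be the failed set.

(a) The Fiedler value of an $m$-node graph is at most $m/(m-1)$ times its minimum degree [18]. Hence all degrees of $\Gamma$ are $(1-o(1))\Delta$. By the Chernoff bound, with probability tending to one every node has $(x+o(1))\Delta$ surviving neighbors. Then $\lambda(\Gamma\setminus R)\le(x+o(1))\Delta$.

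Let $S'\subseteq R$, and let $y$ be a unit vector with zero sum that vanishes on $S'$. Write $d_{S'}(v)$ for the number of neighbors of $v$ in $S'$. The Laplacian form of $\Gamma\setminus S'$ at $y$ equals

$$y^TLy-\sum_vd_{S'}(v)\,y_v^2\ \ge\ \lambda(\Gamma)-(1-x+o(1))\Delta.$$

So the minimum over $S'$ is $(x+o(1))\lambda(\Gamma)$.

(b) Normalize the total throughput to one, and let $t_v$ be the share incident to $v$. The surviving throughput has mean $x^2$. Links without a common endpoint survive independently, so the variance is at most $\sum_vt_v^2\le2\max_vt_v\to0$. □

When both sets of assumptions hold, Theorem 3 enforces the two limits with the same strategy. On such networks the authority does not have to choose, asymptotically, between defending connectivity and defending throughput.

## 6. EVALUATION BY SIMULATION

We begin with a small example. In the six-node network of [1], join two nodes when their channel gain exceeds one. The links are $13,14,15,24,34,35,36,56$. Let the goal be to disable a set containing a separator. The minimal such sets are $\{4\}$, $\{1,3\}$ and $\{3,5\}$, so $\mathrm{Rel}(x)=x^2+x^3-x^4$. For $s=1$ and $\gamma=0$, formulas (5) and (6) give the value and opening moves

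$$V=\tfrac6{13},\qquad p=\tfrac1{13}(1,0,4,7,1,0),\qquad q=\tfrac1{65}(12,13,9,6,12,13).$$

The jammer sometimes attacks nodes $2$ and $6$, although they belong to no minimal separator. For $\gamma=1/2$, Corollary 1 gives $0.610\le V\le0.720$, and recursion (1) gives $V\approx0.642$.

In general, computing $V$ exactly is #P-hard, even for $s=1$, $\gamma=0$ and the goal of disconnecting a graph by jamming links. Attaching $k$ pendant links multiplies $\mathrm{Rel}$ by $x^k$. By (5), the values for $k=2,\dots,n+2$ give the moments $\int_0^1x^i\,\mathrm{Rel}(x)\,dx$ for $0\le i\le n$. Inverting a Hilbert matrix then recovers the all-terminal reliability polynomial, whose computation is #P-hard [19].

Approximation is possible on every network.

**Theorem 4.** *Let $f:2^N\to[0,1]$ be nondecreasing, and let $0<\varepsilon<1$. A randomized algorithm returns a number in $[V-\varepsilon,V]$ with probability at least $0.99$. The number of times it evaluates $f$ depends only on $\varepsilon$ and $\gamma$.*

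The idea is to replace single attacks by random batches of failures. The next lemma shows that (1) nearly survives this replacement.

**Lemma 2.** *Fix $S$ and $h>0$. Put $\mu=sh$ and $Y_t=\psi(V(S),V(S\cup R_t))$. Let $\pi$ be the probability that $S\cup R_t$ visits a state with $V=f$ during $[0,h]$. Then $\mathbb EY_h\le\mu$. If $V(S)>0$, then also $\mathbb EY_h\ge\mu(1-\pi-\mu)$.*

*Proof.* If $V(S)=0$, then $Y_t$ jumps from $0$ to $1$ at rate at most $s$, by (1). So let $V(S)>0$. At the current state $S'$, put $A=\varphi(V(S)/V(S'))$ and $B_j=\varphi(V(S')/V(S'+j))$. Using $\varphi^{-1}=\varphi$, one computes that the failure of $j$ increases $Y$ by

$$B_j\,\frac{(1-A)(1-\gamma A)}{1-\gamma AB_j}.$$

This is nonnegative and lies between $B_j(1-2A)$ and $B_j$. By Lemma 1, the drift of $Y_t$ lies in $[0,s]$, and it is at least $s(1-2Y_t)$ wherever $V>f$. Thus $\mathbb EY_t\le st$, and

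$$\mathbb EY_h\ge\int_0^hs(1-\pi-2st)\,dt=\mu(1-\pi-\mu).\qquad\square$$

*Proof of Theorem 4.* Put $\beta=1-\gamma$ and

$$\xi=\frac{\beta\varepsilon}{10},\quad \mu=\frac{\xi\varepsilon}2,\quad \zeta=\frac{\xi\mu}2,\quad \delta=\xi\mu\beta\varepsilon,\quad h=\frac\mu s,\quad M=\Big\lceil\zeta^{-2}\ln\frac1\zeta\Big\rceil.$$

Define $\hat V_0(S)=f(S)$. To compute $\hat V_{k+1}(S)$, draw independent copies $S_1,\dots,S_M$ of $S\cup R_h$, and compute $z_i=\hat V_k(S_i)$ independently. Return the least $y\ge f(S)$ such that

$$\frac1M\sum_{i=1}^M\psi(y,z_i)\le\mu+2\zeta.\tag{11}$$

For fixed $y$, Hoeffding's inequality shows that this average deviates from its mean by $\zeta$ or more in a given direction with probability at most $\zeta$.

Let $e_k=\max\{\varepsilon,1-k\delta\}$. We prove by induction that, for every $S$,

$$\mathbb P\big(\hat V_k(S)>V(S)\big)\le\zeta,\qquad \mathbb P\big(\hat V_k(S)<V(S)-e_k\big)\le\zeta.\tag{12}$$

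Both statements hold for $k=0$. Assume them for $k$, and write $v=V(S)$.

For the first statement, Lemma 2 and the induction hypothesis give $\mathbb E\psi(v,z_i)\le\mu+\zeta$. So $y=v$ satisfies (11) except with probability $\zeta$.

For the second, put $y=v-e_{k+1}$. We may assume that $y>0$, so that $v>v-y\ge\varepsilon$. It suffices to prove

$$\mathbb E\psi(y,z_i)\ge\mu+3\zeta,\tag{13}$$

because then, except with probability $\zeta$, inequality (11) fails at $y$ and at all smaller values. Let $\pi$ be as in Lemma 2.

*Case $\pi\ge\xi$.* With probability at least $\xi$, some $S'$ between $S$ and $S_i$ has $f(S')=V(S')\ge v$. Then $z_i\ge f(S_i)\ge v$, so $\psi(y,z_i)\ge v-y\ge\varepsilon$. The mean is at least $\xi\varepsilon=2\mu\ge\mu+3\zeta$.

*Case $\pi<\xi$.* Put $D=V(S_i)-v$ and $d=(D-\delta)_+$. Except with probability $\zeta$, we have $z_i\ge V(S_i)-e_k\ge y+D-\delta$, and hence $\psi(y,z_i)\ge d/(\beta y+d)$. Since $\beta y+d\le1$ and $v-y\ge\varepsilon$,

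$$\frac d{\beta y+d}\ \ge\ (1+\beta\varepsilon)\frac d{\beta v+d}\ \ge\ (1+10\xi)\Big(\frac D{\beta v+D}-\frac\delta{\beta\varepsilon}\Big).$$

The variable $D/(\beta v+D)$ has the law of $Y_h$. By Lemma 2 and $\mu\le\xi\le1/10$,

$$\mathbb E\psi(y,z_i)\ge(1+10\xi)(1-3\xi)\mu-\zeta\ge(1+4\xi)\mu-\zeta=\mu+7\zeta.$$

This proves (13), and hence (12).

Take $k=\lceil1/\delta\rceil$, so that $e_k=\varepsilon$. Computing $\hat V_k(\emptyset)$ uses at most $2M^k$ evaluations of $f$, and the error probability is at most $2\zeta<0.01$. □

The bound $2M^k$ is too large for direct use, and Theorem 4 estimates only the value. It shows that the size of the network is no obstacle to approximation.

## 7. CONCLUSIONS

When a jammer attacks one target at a time, his reward is monotone and the authority sees the damage, the jamming game is governed by random failures. The relation is an exact identity on every finite network for $\gamma=0$. For $0<\gamma<1$ we have no such identity. There we proved two-sided bounds, the exact limit at a sharp threshold, and an approximation whose sample size is independent of the network. For a fixed list of goals with sharp thresholds, one strategy handles unknown and switching motives without asymptotic loss, which answers in this model the questions raised in [1].

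The proofs use the authority's ability to react after every disabled target. Delayed observation and simultaneous attacks on several targets remain open.
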